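\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\title{On the correlation analysis of illiquid stocks under endogenous trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The serial correlations of the latent returns of an illiquid stock are recovered from its stale prices. The decision to trade may depend in an unknown and time-varying way on the current return and on the whole past, observed or not. For autoregressions, a closed form estimator is $\sqrt n$-consistent. If the AR($\infty$) coefficients decay like $\beta^j$ and the conditional trading probability is at least $q$, the minimax rate is $n^{-\kappa+o(1)}$, where $\kappa=\log\beta/\{2\log(q\beta)\}<1/2$. It is attained without knowing $q$ or $\beta$. The lower bound already holds for the Gaussian MA(1) model, with trading probabilities that are uniformly close to a constant.
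\end{abstract}

\vspace*{.4cm}\textit{JEL Classification:} C13; C14; C22; C58.

\newpage

\section{Introduction}
\label{intro}

When a stock is not traded, its last price is carried forward. The daily returns then contain zeros, and the next non-zero return collects all the movements that went unrecorded. Since Fisher (1966) and Scholes and Williams (1977), a recurring question has been how much of a measured serial correlation belongs to the underlying price, and how much is produced by the lack of trading. Lo and MacKinlay (1990) and Boudoukh, Richardson and Whitelaw (1994) study it in models where trading is independent of the returns. The classical tools for time series with gaps also require the gaps to be ignorable (see Parzen (1963), Dunsmuir and Robinson (1981) or Harvey and Pierse (1984)). Ra\"{\i}ssi (2020), which is the starting point of this work, documents trends and breaks in the zero returns probability. He gives a consistent estimator of the correlation between non-zero price changes when this probability and the variance are both time-varying, provided the law of the standardized price changes is stable. See also Patilea and Ra\"{\i}ssi (2021) for powers of returns.

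However, investors often trade precisely because the value of the stock has moved away from its last price (see Lesmond, Ogden and Trzcinka (1999)). The recorded price changes are then a selected sample, and the selection changes with the liquidity. The available methods for estimating dynamics under such endogenous sampling rely on a model for the sampling rule (see Duffie and Glynn (2004), Korteweg and Sorensen (2010) or Hall and Rust (2021)). Results on nonignorable missing data also restrict the mechanism, for instance to the censoring of each variable by its own value (see Li, Miao, Shpitser and Tchetgen Tchetgen (2023)). General stopping times are considered by Li, Mykland, Renault, Zhang and Zheng (2014), but for the quadratic variation, and with a vanishing time between trades. We are not aware of a result that identifies the serial correlations of the latent returns while leaving the trading rule unspecified.

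This paper provides such a result, and determines the best possible rate. The latent returns follow a linear model with heteroscedastic martingale difference innovations. Trading is only required to be non-anticipating, and to have a conditional probability of at least $q>0$. There are three findings.

First, for an autoregression of finite order, the autocorrelations can be estimated at the rate $n^{-1/2}$ by an explicit formula. Neither the trading rule nor the variance has to be estimated.

Second, suppose that the AR($\infty$) coefficients decay like $\beta^j$, as for an invertible ARMA model. Then a single estimator, which uses neither $q$ nor $\beta$, recovers all the autocorrelations at the rate $n^{-\kappa+o(1)}$, where
\begin{equation}\label{kappa}
\kappa=\kappa(q,\beta)=\frac12\,\frac{\log(1/\beta)}{\log(1/\beta)+\log(1/q)}.
\end{equation}

Third, this exponent cannot be improved, even if the latent returns are known to be a Gaussian MA(1) process. Under independent trading the same model is estimated at the rate $n^{-1/2}$. Hence endogenous trading leaves the rate unchanged for autoregressions, and costs a power of $n$ as soon as a moving average part is allowed.

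\subsection{An example with first order dynamics}
\label{example}

Let $X_t$ be the latent log-price, $Z_t$ the recorded one, $r_t=Z_t-Z_{t-1}$, and $a_t$ the indicator of a trade. Suppose that $y_t=X_t-X_{t-1}$ satisfies $y_t=\varrho y_{t-1}+\eta_t$, with iid Gaussian innovations. If the trading days are drawn independently with probability $q$, a non-zero return is the sum of a geometric number of latent returns. In the stationary regime, this gives
$$\frac{E(r_tr_{t-1}\mid a_ta_{t-1}=1)}{E(r_t^2\mid a_t=1)}=\frac{q\varrho}{1+(1-q)\varrho}.$$
This is the quantity estimated in Ra\"{\i}ssi (2020). It describes the recorded price changes, and with stale prices it depends on the liquidity.

To recover $\varrho$, one may regress $r_t$ on $r_{t-1}$ over the dates where $a_ta_{t-1}a_{t-2}=1$. This fails under endogenous trading. Take $\varrho=0$, and let the trading probability be $0.9$ if $y_ty_{t-1}>0$ and $0.3$ otherwise. The slope converges to $(2/\pi)(0.9-0.3)/(0.9+0.3)\approx0.32$, although the latent price is a random walk.

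The way out is that unrecorded returns remain in the price level. The process $X_t-\varrho X_{t-1}$ is a martingale. Both prices in it are seen at the dates $\tau_1<\tau_2<\dots$ where $a_ta_{t-1}=1$. These dates are stopping times, so the sampled process is still a martingale, whatever the trading rule. This leads to
\begin{equation}\label{ar1}
\hat\varrho=\frac{\sum_i r_{\tau_i}(Z_{\tau_{i+1}}-Z_{\tau_i})}{\sum_i r_{\tau_i}(Z_{\tau_{i+1}-1}-Z_{\tau_i-1})},
\end{equation}
which is the least squares estimator when the stock is traded every day. With a moving average part, the corresponding martingale involves all the past prices, and is never seen exactly. This is the origin of the slower rate.

The paper is organized in the following way. The assumptions are stated in Section \ref{frame}. The estimators are built in Section \ref{serial}, where the autoregressive case is treated. Section \ref{index} gives a data-driven choice of the order, and the general upper bound. The matching lower bound is in Section \ref{lower}. Some values of the exponent are reported in Section \ref{num}, and Section \ref{concl} concludes. The proofs follow the references.

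As for the notation, $B$ is the lag operator and $\ell=\log n$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\|\cdot\|_\nu$ is the $L^\nu$ norm. Vectors are padded with zeros when they are compared with longer vectors or with sequences. We write $\stackrel{p}{\longrightarrow}$ and $\stackrel{d}{\longrightarrow}$ for convergence in probability and in distribution.

\section{The theoretical framework}
\label{frame}

Let $(\F_t)_{t\leq n}$ be a filtration, which may contain variables that the econometrician never sees. The latent log-price is $X_t=y_1+\dots+y_t$. The recorded log-price and returns are
\begin{equation}\label{stale}
Z_t=a_tX_t+(1-a_t)Z_{t-1},\qquad r_t=Z_t-Z_{t-1},
\end{equation}
with $a_t\in\{0,1\}$ and $X_0=Z_0=0$. Only $r_1,\dots,r_n$ are observed. The laws of all the processes may depend on $n$. We fix $q,\beta\in(0,1)$ and $K\geq1$.

\begin{assumption}[Linear dynamics]\label{lin}
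We have $y_t=\phi(B)^{-1}\eta_t$, where $\phi(z)=\sum_{j\geq0}\phi_jz^j$, $\phi_0=1$, $|\phi_j|\leq K(1+j)^K\beta^j$, and $|\phi(z)|\geq1/K$ for $|z|\leq1$.
\end{assumption}

For a suitable $K$, this covers any causal ARMA model whose moving average roots have modulus at least $1/\beta$. No finite parametrization is needed.

\begin{assumption}[Innovations]\label{inn}
For all $t\leq n$, $\eta_t$ is $\F_t$-measurable, $E(\eta_t|\F_{t-1})=0$ and $E|\eta_t|^{4+1/K}\leq K$. Given $\F_{t-1}$, the variable $\eta_t$ has a density bounded by $K$.
\end{assumption}

Conditional and unconditional heteroscedasticity are allowed, with no smoothness or mixing condition. Because of the density, $a_t=1$ if and only if $r_t\neq0$, almost surely. Thus $(a_t)$ is observed.

\begin{assumption}[Endogenous trading]\label{trade}
The variable $a_t$ is $\F_t$-measurable, and
\begin{equation}\label{pos}
P(a_t=1|\F_{t-1})\geq q,\qquad t=1,\dots,n.
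\end{equation}
\end{assumption}

The decision to trade may depend on $y_t$, on the unrecorded past returns, on the past trades and on the date. Note that (\ref{pos}) is not conditional on $y_t$, so some values of $y_t$ may never lead to a trade. For instance, the transaction cost rule $a_t=1_{\{|X_t-Z_{t-1}|>c_t\}}$ is covered for any bounded adapted costs $c_t$, if the innovations are conditionally Gaussian with variance bounded away from zero. What the assumptions exclude is that past trades help to predict the mean of $y_t$, beyond the past latent returns.

The last condition is not used in the autoregressive case.

\begin{assumption}[Tails]\label{tail}
For all $t\leq n$, $E\exp(|\eta_t|^{1/K})\leq K$.
\end{assumption}

The object of interest is the autocorrelation function attached to $\phi$,
\begin{equation}\label{rho}
\rho(h)=\frac{\int_{-\pi}^{\pi}\cos(hx)\,|\phi(e^{\mathrm{i}x})|^{-2}dx}{\int_{-\pi}^{\pi}|\phi(e^{\mathrm{i}x})|^{-2}dx}.
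\end{equation}
It equals $corr(y_t,y_{t-h})$ if $E\eta_t^2$ is constant. If $E\eta_t^2=\sigma^2(t/n)$ for a bounded positive function $\sigma(\cdot)$, it is the limit of $corr(y_t,y_{t-h})$ as $t/n$ tends to any continuity point of $\sigma(\cdot)$.

\section{Serial correlations in presence of endogenous trading}
\label{serial}

We use the decomposition of Beveridge and Nelson (1981). Write
$$\frac{\phi(z)}{\phi(1)}=1+(1-z)b(z),\qquad b(z)=\sum_{j\geq0}b_jz^j,\qquad b_j=-\frac{1}{\phi(1)}\sum_{i>j}\phi_i.$$
Then $M_t=X_t+b(B)y_t$ is a martingale, with increments $u_t=\eta_t/\phi(1)$. For an order $L\geq1$, let $Y_t=(y_t,\dots,y_{t-L+1})'$ and $b^{(L)}=(b_0,\dots,b_{L-1})'$, so that
\begin{equation}\label{bn}
M_t=X_t+Y_t'b^{(L)}+R_t,\qquad R_t=\sum_{j\geq L}b_jy_{t-j}.
\end{equation}
A date $t\in\{L+1,\dots,n\}$ is called \emph{complete} if $a_ta_{t-1}\cdots a_{t-L}=1$. At such a date, $X_t=Z_t$ and $Y_t=(r_t,\dots,r_{t-L+1})'$ are observed.

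Let $\tau_1<\dots<\tau_N$ be complete dates which are stopping times, with the convention $\tau_i=\infty$ for $i>N$. Set $D_i=Y_{\tau_{i+1}}-Y_{\tau_i}$, and define
\begin{equation}\label{est}
\hat b^{(L)}=A^{-1}\sum_{i=1}^{N-1}Y_{\tau_i}(Z_{\tau_{i+1}}-Z_{\tau_i}),\qquad A=-\sum_{i=1}^{N-1}Y_{\tau_i}D_i'.
\end{equation}
The estimator $\hat\rho_L(h)$ is given by (\ref{rho}), with $\phi(z)$ replaced by $1+(1-z)\sum_{j<L}\hat b^{(L)}_jz^j$. In particular, it is always a valid autocorrelation function.\footnote{If $A$ is singular, we set $\hat b^{(L)}=0$. If the polynomial vanishes on the unit circle, $\hat\rho_L$ is the autocorrelation function of a white noise.}

In (\ref{est}), $Y_{\tau_i}$ serves as an instrument, and it is valid by optional sampling. One could fear that some trading rule makes it irrelevant. This is ruled out with the help of the pathwise identity
\begin{equation}\label{sym}
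A+A'=\sum_{i=1}^{N-1}D_iD_i'+Y_{\tau_1}Y_{\tau_1}'-Y_{\tau_N}Y_{\tau_N}',
\end{equation}
obtained by expanding $Y_{\tau_{i+1}}Y_{\tau_{i+1}}'=(Y_{\tau_i}+D_i)(Y_{\tau_i}+D_i)'$ and summing over $i$. Formula (\ref{est}) has the form of the temporal difference estimator of Bradtke and Barto (1996). For stationary chains, the positivity of matrices like $A$ is classical in that literature (see Tsitsiklis and Van Roy (1997)).

\subsection{The autoregressive case}
\label{ar}

Here $\phi$ is a polynomial of degree at most $p$. We take $L=p$, so that $R_t=0$, and we use all the complete dates. For $p=1$ this gives the estimator (\ref{ar1}) of the autoregressive coefficient.

\begin{proposition}\label{p-ar}
Suppose that Assumptions \ref{lin}-\ref{trade} hold, and that $\phi$ has degree at most $p$. For each $\varepsilon>0$ there is a constant $C$, depending only on $(\varepsilon,p,q,\beta,K)$, such that for $n\geq C$,
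$$P\Big(|\hat b^{(p)}-b^{(p)}|+\sup_h|\hat\rho_p(h)-\rho(h)|\leq Cn^{-1/2}\Big)\geq1-\varepsilon.$$
\end{proposition}

No stability of the trading rule over time is needed for this rate. For a limit distribution, the two matrices in the sandwich formula are required to settle down. Let
$$\widehat\Omega=\sum_{i=1}^{N-1}\hat\xi_i\hat\xi_i',\qquad \hat\xi_i=Y_{\tau_i}\big(Z_{\tau_{i+1}}-Z_{\tau_i}+D_i'\hat b^{(p)}\big).$$

\begin{proposition}\label{p-clt}
Under the conditions of Proposition \ref{p-ar}, suppose that $n^{-1}A\stackrel{p}{\longrightarrow}\bar A$ and $n^{-1}\widehat\Omega\stackrel{p}{\longrightarrow}\bar\Omega$, for non-random matrices $\bar A$ and $\bar\Omega$. Then $\bar A$ is invertible, and
$$n^{1/2}(\hat b^{(p)}-b^{(p)})\stackrel{d}{\longrightarrow}\N\big(0,\bar A^{-1}\bar\Omega(\bar A^{-1})'\big).$$
\end{proposition}

Confidence bounds for $\rho(h)$ follow from the delta method, whether or not the returns are correlated.

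\subsection{The general case}
\label{gen}

Now $R_t$ is of order $\beta^L$, and the trading rule can turn it into a bias of the same order. There may be only about $nq^L$ complete dates. The martingale noise in (\ref{est}) is nevertheless of order $\sqrt n$, since it accumulates between these dates. We therefore expect an error of order
$$\beta^L+\frac{1}{\sqrt n\,q^L}.$$
The two terms are balanced at
\begin{equation}\label{L0}
L_0=\Big\lfloor\frac{\log n}{2\log\{1/(q\beta)\}}\Big\rfloor,\quad\mbox{for which}\quad\beta^{L_0}\asymp n^{-\kappa},\quad q^{L_0}\asymp n^{\kappa-1/2}.
\end{equation}

One difficulty remains. The trading rule could produce many complete dates whose increments $D_i$ lie close to a hyperplane. Such dates add bias, and bring no information in the remaining direction. For this reason a complete date is kept only if it is informative in the direction which has been least explored so far. Let
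$$\omega_n=\exp(\ell^{2/3}),$$
which grows more slowly than any power of $n$. Let $\tau_1$ be the first complete date, and $V_1=I_L$. Given $\tau_i$ and $V_i$, let $v_i$ be a measurably chosen unit eigenvector for the smallest eigenvalue of $V_i$, and set
\begin{equation}\label{thin}
\tau_{i+1}=\min\{t>\tau_i:\ t\mbox{ complete},\ |v_i'(Y_t-Y_{\tau_i})|>\omega_n^{-1}\},\quad V_{i+1}=V_i+D_iD_i'.
\end{equation}
These dates are observable stopping times, and their number is denoted by $N_L$. In the next section, $\hat b^{(L)}$ and $\hat\rho_L$ are computed from them.

\section{An index for choosing the order}
\label{index}

The order $L_0$ depends on $q$ and $\beta$, which are unknown. We select $L$ by pairwise comparisons, following Goldenshluger and Lepski (2011). Let $\mathcal L=\{1\leq L\leq\ell^2:N_L\geq\sqrt n\}$. For $L\in\mathcal L$, put $e_L=\omega_n^3\sqrt n/N_L$ and
$$\widehat\Delta_L=e_L+\max_{L'\in\mathcal L,\,L'\geq L}\big(|\hat b^{(L)}-\hat b^{(L')}|_1-e_{L'}\big)_+.$$
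Let $\hat L$ be the smallest minimizer of this index, and $\hat\rho=\hat\rho_{\hat L}$. If $\mathcal L$ is empty, we take $\hat L=1$.

\begin{proposition}\label{p-up}
Uniformly over the laws that satisfy Assumptions \ref{lin}-\ref{tail} with given $(q,\beta,K)$, we have as $n\to\infty$,
$$P\Big(\sup_h|\hat\rho(h)-\rho(h)|\leq\omega_n^5\,n^{-\kappa}\Big)\to1.$$
This remains true if (\ref{pos}) only holds on an unknown non-random interval of at least $n/K$ dates.
\end{proposition}

In particular, $\rho$ is identified: two specifications that satisfy the assumptions for all $n$, and give the same law to $(r_t)_{t\geq1}$, have the same autocorrelations.

\begin{remark}[Trends and breaks in the liquidity]
Suppose that $P(a_t=1|\F_{t-1})\geq g(t/n)$ for a piecewise Lipschitz function $g(\cdot)$. Then Proposition \ref{p-up} applies with any $q$ below the essential supremum of $g(\cdot)$. The estimator attains the exponent of the most liquid subperiod, which does not have to be located.
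\end{remark}

\section{The best possible rate}
\label{lower}

The estimator only uses the prices recorded in long runs of trades, and these are a vanishing fraction of the sample when trading is independent. One may hope to do much better in a small parametric model. The next result shows that this is not the case.

\begin{proposition}\label{p-low}
Let $\delta>0$, $0<\epsilon_n\leq n^{-\kappa-\delta}$, $\beta_0=\beta$ and $\beta_1=\beta-\epsilon_n$. For large $n$ there are two laws $\mathbb P_0$ and $\mathbb P_1$ for the model (\ref{stale}), with adapted $(\eta_t,a_t)$, that have the following properties.
\begin{itemize}
\item[(a)] Under $\mathbb P_j$, $y_t=\eta_t-\beta_j\eta_{t-1}$, where $\eta_t\sim\N(0,(1-\beta_j)^{-2})$ is independent of $\F_{t-1}$.
\item[(b)] Under $\mathbb P_0$, the $a_t$'s are iid Bernoulli$(q)$, and independent of $(\eta_t)$.
\item[(c)] For some $c>0$, $|\mathbb P_1(a_t=1|\F_{t-1},\eta_t)-q|\leq n^{-c}$ almost surely, for $t=1,\dots,n$.
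\item[(d)] The total variation distance between the laws of $(r_1,\dots,r_n)$ under $\mathbb P_0$ and $\mathbb P_1$ tends to zero.
\end{itemize}
\end{proposition}

The construction rests on the following idea. After $l$ consecutive trades, the martingale $M_t$ is still uncertain by about $\beta^l$. While $\beta^l$ is much larger than $\epsilon_n$, a slight selection on this hidden part makes the trades look exactly as they do under $\mathbb P_0$. The selection leaves no trace on the days without a trade, because $M_t$ is the same random walk in the two models. A discrepancy appears only in runs of length $L_0$ or more, and it can be absorbed slowly during the long wait for the next such run.

Let $\mathcal P_n$ be the set of laws satisfying Assumptions \ref{lin}-\ref{tail}. Let $\mathcal G_n\subset\mathcal P_n$ be the subset where $(y_t)$ is an MA(1) process with iid Gaussian innovations. The main result follows.

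\begin{theorem}\label{main}
Let $q,\beta\in(0,1)$, let $K$ be large enough in terms of $\beta$, and let $\kappa$ be given by (\ref{kappa}). For every $\delta>0$,
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n}P\Big(\sup_h|\hat\rho(h)-\rho(h)|>n^{-\kappa+\delta}\Big)=0,$$
and
$$\liminf_{n\to\infty}\ \inf_{\tilde\rho}\ \sup_{P\in\mathcal G_n}P\Big(|\tilde\rho-\rho(1)|>n^{-\kappa-\delta}\Big)\geq\frac12,$$
where the infimum is over all the estimators based on $r_1,\dots,r_n$.
\end{theorem}

Thus $\kappa$ is the minimax exponent for every model lying between $\mathcal G_n$ and $\mathcal P_n$. This includes the ARMA models of any given orders with at least one moving average term.

\begin{remark}[Pretesting for exogeneity]
Under $\mathbb P_0$, the regression over the dates with $a_ta_{t-1}a_{t-2}=1$ estimates $\rho(1)$ at the rate $n^{-1/2}$. Take $\epsilon_n=n^{-\kappa-\delta}$ with $\kappa+\delta<1/2$. Under $\mathbb P_1$, the error of this regression is then a diverging number of standard errors. By (d), no specification test can detect the problem.
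\end{remark}

\section{Numerical illustrations}
\label{num}

The table below evaluates formula (\ref{kappa}); no simulation is involved. The three values of $q$ are close to the frequencies of non-zero returns reported in Ra\"{\i}ssi (2020) for the Vapores, Provida and Cruzados stocks. These frequencies are sample averages rather than conditional lower bounds, and serve only as orders of magnitude.

\begin{center}
\begin{tabular}{|c||c|c|c|}\hline
$\kappa$ & $q=0.8$ & $q=0.6$ & $q=0.3$\\ \hline\hline
$\beta=0.1$ & 0.46 & 0.41 & 0.33\\ \hline
$\beta=0.3$ & 0.42 & 0.35 & 0.25\\ \hline
$\beta=0.5$ & 0.38 & 0.29 & 0.18\\ \hline
\end{tabular}
\end{center}

The loss is moderate for a stock traded four days out of five. For a stock traded three days out of ten, a moving average coefficient of size $0.3$ already halves the usual exponent.

\section{Conclusion}
\label{concl}

The serial correlations of an illiquid stock can be separated from the effects of non-trading without a model for the decision to trade. The reason is that stale prices accumulate the missing returns, so that a martingale can be followed from one run of trades to the next. For autoregressions this gives the parametric rate. With a moving average part the martingale is only seen approximately, and the best exponent is (\ref{kappa}).

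Some limits of the analysis should be kept in mind. The rate is determined up to factors $n^{o(1)}$, and the sequence $\omega_n$ is chosen for the asymptotic argument rather than for finite samples. The lower bound concerns classes containing the MA(1) model, and the local rate at each particular ARMA model is left open. Finally, the linear conditional mean and the absence of an additional recording error in (\ref{stale}) are both used in an essential way.

\section*{References}
\begin{description}
\item[]{\sc Beveridge, S., and Nelson, C.R.} (1981) A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the business cycle. \textit{Journal of Monetary Economics} 7, 151-174.
\item[]{\sc Boudoukh, J., Richardson, M., and Whitelaw, R.} (1994) A tale of three schools: insights on autocorrelations of short-horizon stock returns. \textit{Review of Financial Studies} 7, 539-573.
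\item[]{\sc Bradtke, S.J., and Barto, A.G.} (1996) Linear least-squares algorithms for temporal difference learning. \textit{Machine Learning} 22, 33-57.
\item[]{\sc Duffie, D., and Glynn, P.} (2004) Estimation of continuous-time Markov processes sampled at random time intervals. \textit{Econometrica} 72, 1773-1808.
\item[]{\sc Dunsmuir, W., and Robinson, P.M.} (1981) Estimation of time series models in the presence of missing data. \textit{Journal of the American Statistical Association} 76, 560-568.
\item[]{\sc Fisher, L.} (1966) Some new stock-market indexes. \textit{Journal of Business} 39, 191-225.
\item[]{\sc Goldenshluger, A., and Lepski, O.} (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \textit{Annals of Statistics} 39, 1608-1632.
\item[]{\sc Hall, G., and Rust, J.} (2021) Estimation of endogenously sampled time series: the case of commodity price speculation in the steel market. \textit{Journal of Econometrics} 222, 219-243.
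\item[]{\sc Hall, P., and Heyde, C.C.} (1980) \textit{Martingale Limit Theory and Its Application}. Academic Press, New York.
\item[]{\sc Harvey, A.C., and Pierse, R.G.} (1984) Estimating missing observations in economic time series. \textit{Journal of the American Statistical Association} 79, 125-131.
\item[]{\sc Korteweg, A., and Sorensen, M.} (2010) Risk and return characteristics of venture capital-backed entrepreneurial companies. \textit{Review of Financial Studies} 23, 3738-3772.
\item[]{\sc Lai, T.L., and Wei, C.Z.} (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \textit{Annals of Statistics} 10, 154-166.
\item[]{\sc Lesmond, D.A., Ogden, J.P., and Trzcinka, C.A.} (1999) A new estimate of transaction costs. \textit{Review of Financial Studies} 12, 1113-1141.
\item[]{\sc Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E.J.} (2023) A self-censoring model for multivariate nonignorable nonmonotone missing data. \textit{Biometrics} 79, 3203-3214.
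\item[]{\sc Li, Y., Mykland, P.A., Renault, E., Zhang, L., and Zheng, X.} (2014) Realized volatility when sampling times are possibly endogenous. \textit{Econometric Theory} 30, 580-605.
\item[]{\sc Lo, A.W., and MacKinlay, A.C.} (1990) An econometric analysis of nonsynchronous trading. \textit{Journal of Econometrics} 45, 181-211.
\item[]{\sc Parzen, E.} (1963) On spectral analysis with missing observations and amplitude modulation. \textit{Sankhya Series A} 25, 383-392.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2021) Powers correlation analysis of non-stationary illiquid assets. arXiv:2104.04472.
\item[]{\sc Ra\"{\i}ssi, H.} (2020) On the correlation analysis of illiquid stocks. arXiv:2008.06168.
\item[]{\sc Rogers, L.C.G., and Pitman, J.W.} (1981) Markov functions. \textit{Annals of Probability} 9, 573-582.
\item[]{\sc Scholes, M., and Williams, J.} (1977) Estimating betas from nonsynchronous data. \textit{Journal of Financial Economics} 5, 309-327.
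\item[]{\sc Tsitsiklis, J.N., and Van Roy, B.} (1997) An analysis of temporal-difference learning with function approximation. \textit{IEEE Transactions on Automatic Control} 42, 674-690.
\end{description}

\newpage

\section*{Proofs}

The positive constants $c$ and $C$ may change at each occurrence. They depend only on the fixed parameters of the statement being proved, and $n$ is taken large in terms of these parameters.

We start with some consequences of Assumption \ref{lin}. The derivative of $\phi$ is bounded by $C$ on $|z|\leq\beta^{-1/2}$, so $|\phi(z)|\geq1/(2K)$ on a disc of radius $1+c$. By Cauchy's estimates, the absolute values of the coefficients of $1/\phi$ sum to at most $C$. Hence, for $\nu\geq1$,
\begin{equation}\label{basic}
\|y_t\|_\nu\leq C\sup_s\|\eta_s\|_\nu,\qquad\sum_{j\geq L}|b_j|\leq CL^K\beta^L.
\end{equation}
On the unit circle, $|\phi(z)/\phi(1)|$ lies between $c$ and $C$, and the estimate of $\phi(z)/\phi(1)$ is in error by at most $2|\hat b^{(L)}-b|_1$. Since autocorrelations are bounded by one, it follows that
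\begin{equation}\label{lip}
\sup_h|\hat\rho_L(h)-\rho(h)|\leq C|\hat b^{(L)}-b|_1.
\end{equation}

Let $H_t=Y_{\tau_i}$ for $\tau_i\leq t<\tau_{i+1}$, and $H_t=0$ for $t<\tau_1$. This process is adapted, so $S_t=\sum_{s=1}^tH_{s-1}u_s$ is a martingale. If $A$ is invertible, (\ref{bn}) and (\ref{est}) give
\begin{equation}\label{err}
A(\hat b^{(L)}-b^{(L)})=S_{\tau_N}-\sum_{i=1}^{N-1}Y_{\tau_i}(R_{\tau_{i+1}}-R_{\tau_i}).
\end{equation}
The last date $\tau_N$ need not be a stopping time, and we bound $|S_{\tau_N}|$ by $\max_{t\leq n}|S_t|$. We shall also use that if $A+A'$ has smallest eigenvalue $\lambda>0$, then $A$ is invertible and $A^{-1}$ has operator norm at most $2/\lambda$.

The following lemma says that no trading rule can confine the complete dates to a thin slab.

\begin{lemma}\label{slab}
Suppose that Assumptions \ref{lin} and \ref{inn} hold. Let $k\geq1$, $m=L+k$, and let $\Gamma,\vartheta>0$ satisfy
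\begin{equation}\label{star}
K^m(2\Gamma\sqrt m)^L\,\vartheta^k(2m)^{k^2}\leq q^m/2.
\end{equation}
Suppose that $(a_t)$ is adapted, and that (\ref{pos}) holds at the dates $s+1,\dots,s+m$. Let the unit vector $v\in\mathbb R^L$ and the real number $x$ be $\F_s$-measurable. Call the block $\{s+1,\dots,s+m\}$ successful if all its dates are traded, and at least one of the following holds:
\begin{itemize}
\item[(i)] $|y_t|>\Gamma$ for some $t$ in the block;
\item[(ii)] $|v'Y_t-x|>\vartheta$ for some $t\in\{s+L+1,\dots,s+m\}$.
\end{itemize}
Given $\F_s$, the block is successful with probability at least $q^m/2$.
\end{lemma}

\begin{proof}
Write $(v'Y_t)_{s+L<t\leq s+m}=T\mathbf y$, where $\mathbf y=(y_{s+1},\dots,y_{s+m})'$ and $T$ is a $k\times m$ matrix. We first show that the $k$ singular values of $T$ are at least $(2m)^{1-k}$.

Identify vectors with polynomials, and let $g\in\mathbb R^k$ be a unit vector. Then $|T'g|$ is the Euclidean norm of the coefficients of $g(z)\check v(z)$, where $\check v$ is $v$ in reverse order. Write $g(z)$ as a constant $\alpha$ times at most $k-1$ factors of the form $1-\gamma z$ or $z-\gamma$, with $|\gamma|\leq1$. Since $1\leq\sup_{|z|=1}|g(z)|$, we have $|\alpha|\geq2^{1-k}$. A polynomial $f$ of degree less than $m$ is recovered from $(1-\gamma z)f$ by multiplying by $\sum_{j<m}\gamma^jz^j$ and truncating. So multiplication by $1-\gamma z$ divides the norm by at most $m$. The same is true of $z-\gamma$, because $|z-\gamma|=|1-\bar\gamma z|$ on the unit circle. This gives $|T'g|\geq(2m)^{1-k}$.

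Now consider the set of $\mathbf y$ for which (i) and (ii) both fail. Its projection on $\ker T$, which has dimension $L$, lies in a ball of radius $\Gamma\sqrt m$. Its projection on the orthogonal complement lies in a ball of radius $\vartheta\sqrt k(2m)^{k-1}$. Its volume is therefore at most $(2\Gamma\sqrt m)^L\vartheta^k(2m)^{k^2}$. Since $y_t-\eta_t$ is $\F_{t-1}$-measurable, successive conditioning shows that $\mathbf y$ has a density bounded by $K^m$ given $\F_s$. By (\ref{star}), the set has conditional probability at most $q^m/2$. On the other hand, all the dates are traded with conditional probability at least $q^m$.
\end{proof}

By the lemma, the number of successes among $J$ consecutive blocks is stochastically larger than a Binomial$(J,q^m/2)$ variable. Note also that in a successful block the dates in (ii) are complete.

\begin{proof}[Proof of Proposition \ref{p-ar}]
Given $\F_s$, the probability that $(s,t]$ contains no complete date is at most
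\begin{equation}\label{gap}
(1-q^{p+1})^{\lfloor(t-s)/(p+1)\rfloor}.
\end{equation}
Since $|H_t|^4\leq\sum_{s=1}^t|Y_s|^41_{\{\mbox{\scriptsize no complete date in }(s,t]\}}$, we get $E|H_t|^4\leq C$. The inequalities of Doob and Cauchy-Schwarz then yield
\begin{equation}\label{doob}
E\max_{t\leq n}|S_t|^2\leq4\sum_{t=1}^nE\big(|H_{t-1}|^2u_t^2\big)\leq Cn.
\end{equation}

We next bound $V=\sum_{i<N}D_iD_i'$ from below. Choose $C_1$ such that the event $\mathcal E=\{\sum_{t=1}^ny_t^2\leq C_1n\}$ has probability at least $1-\varepsilon/3$. Cut the sample into $J=\lfloor n/(p+1)\rfloor$ blocks of length $p+1$. Choose the constant $\Gamma$ so that, on $\mathcal E$, at most $q^{p+1}J/8$ blocks contain a date with $|y_t|>\Gamma$. Then choose $\vartheta$ satisfying (\ref{star}) for $L=p$ and $k=1$.

Fix a unit vector $v$, and apply Lemma \ref{slab} to each block, with $x=v'H_s$. With probability tending to one, at least $q^{p+1}J/4$ blocks are successful. On $\mathcal E$, at least half of this number satisfy (ii). For each of these blocks, except possibly the first, $H_s$ is the value of $Y$ at the last complete date before the block. Hence $v'(Y_{s+p+1}-H_s)$ is the sum of the terms $v'D_i$ for which $\tau_{i+1}$ is in the block. There are at most $p+1$ such terms, so the block contributes at least $\vartheta^2/(p+1)$ to $v'Vv$. Thus $v'Vv\geq cn$.

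On $\mathcal E$ the trace of $V$ is at most $4pC_1n$. Applying the last bound to a sufficiently fine finite net of the unit sphere, which does not depend on $n$, we obtain $\lambda_{\min}(V)\geq cn$ with probability at least $1-\varepsilon/3-o(1)$. The fourth moment bound gives $\max_{1\leq t\leq n}|Y_t|^2=O_p(n^{1/2})$. So (\ref{sym}) implies $\lambda_{\min}(A+A')\geq cn$ with probability at least $1-\varepsilon/3-o(1)$. The result follows from (\ref{err}) with $R_t=0$, (\ref{doob}) and (\ref{lip}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-clt}]
The previous proof shows that $nA^{-1}=O_p(1)$, so $\bar A$ is invertible. Let $\xi_i=Y_{\tau_i}(M_{\tau_{i+1}\wedge n}-M_{\tau_i})$ for $i\leq N$, and $\xi_i=0$ for $N<i\leq n$. By optional sampling, these are martingale differences for the $\sigma$-fields $\F_{\tau_{i+1}\wedge n}$.

Let $G=\max_{i\leq N}(\tau_{i+1}\wedge n-\tau_i)$. By (\ref{gap}), $\|G\|_\nu=O(\ell)$ for every fixed $\nu$. We have $\max_i|\xi_i|\leq G\max_t|Y_t|\max_t|u_t|$, where the maxima are over $1\leq t\leq n$. H\"older's inequality and Assumption \ref{inn} give
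$$\big\|\max_i|\xi_i|\big\|_2\leq C\ell\,n^{2/(4+1/K)}=o(n^{1/2}).$$
Moreover,
$$\sum_{i<N}|\hat\xi_i-\xi_i|^2\leq C|\hat b^{(p)}-b^{(p)}|^2\sum_{t=1}^n|Y_t|^4=O_p(1).$$
Hence $n^{-1}\sum_i\xi_i\xi_i'\stackrel{p}{\longrightarrow}\bar\Omega$. If the largest term of a martingale difference array tends to zero in $L^2$, and its sum of squares tends in probability to a constant, then its sum is asymptotically centered normal with that variance (Hall and Heyde (1980), Theorem 3.2 and the remarks after it). With the Cram\'er-Wold device, we get $n^{-1/2}\sum_i\xi_i\stackrel{d}{\longrightarrow}\N(0,\bar\Omega)$. Since $S_{\tau_N}=\sum_i\xi_i-\xi_N$, we conclude by (\ref{err}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-up}]
\emph{Step 1: a good event.} Assumption \ref{tail} implies $\|\eta_t\|_\nu\leq C\nu^K$ for all $\nu\geq1$. We use (\ref{basic}) with $\nu=\ell$. Since $(n\ell^2)^{1/\ell}\leq C$, the maxima of $|y_t|$ and of $\beta^{-L}|R_t|$, over $1\leq t\leq n$ and $L\leq\ell^2$, have $L^\ell$ norm at most $\ell^C$. As $|H_t|\leq\sqrt L\max_{1\leq s\leq n}|y_s|$, Doob's inequality gives $E\max_t|S_t|^2\leq\ell^Cn$ for each $L\leq\ell^2$. By Markov's inequality and a union bound over $L$, there is $\Gamma=\ell^C$ such that the event
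$$\mathcal E=\big\{|y_t|\leq\Gamma,\ |R_t|\leq\Gamma\beta^L,\ |S_t|\leq\Gamma\sqrt n\ \mbox{ for all }1\leq t\leq n,\ L\leq\ell^2\big\}$$
has probability tending to one.

\emph{Step 2: the error at each order.} We work on $\mathcal E$. Let $L\in\mathcal L$, $N=N_L$ and $\lambda=\lambda_{\min}(V_N)\geq1$. We use a determinant argument, as in Lai and Wei (1982). By (\ref{thin}), and since the $V_i$'s increase,
$$\frac{\det V_{i+1}}{\det V_i}=1+D_i'V_i^{-1}D_i\geq1+\frac{(v_i'D_i)^2}{\lambda_{\min}(V_i)}\geq1+\frac{1}{\omega_n^2\lambda}.$$
The trace of $V_N$ is at most $L(1+4n\Gamma^2)$. Therefore
$$\frac{N-1}{2\omega_n^2\lambda}\leq\log\det V_N\leq L\log(1+4n\Gamma^2),$$
and $\lambda\geq N\omega_n^{-2}\ell^{-C}$. Since $N\geq\sqrt n$, (\ref{sym}) gives $\lambda_{\min}(A+A')\geq\lambda-1-L\Gamma^2\geq\lambda/2$. The right hand side of (\ref{err}) has norm at most $\Gamma\sqrt n+2N\sqrt L\,\Gamma^2\beta^L$. Together with (\ref{basic}), this shows that on $\mathcal E$,
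\begin{equation}\label{each}
|\hat b^{(L)}-b|_1\leq\ell^C\omega_n^2\Big(\frac{\sqrt n}{N_L}+\beta^L\Big)\leq e_L+\omega_n^3\beta^L\qquad\mbox{for all }L\in\mathcal L.
\end{equation}
Condition (\ref{pos}) has not been used so far.

\emph{Step 3: many dates are kept at the order $L_0$.} Take $L=L_0$, $k=\lceil\sqrt\ell\,\rceil$, $m=L_0+k$ and $\vartheta=\omega_n^{-1}$. The logarithm of the left hand side of (\ref{star}) is at most $C\ell\log\ell-\ell^{7/6}$, so (\ref{star}) holds. Cut the interval where (\ref{pos}) holds into at least $\lfloor n/(Km)\rfloor$ blocks of length $m$. For the block starting at $s+1$, let $\tau_i$ be the last date kept up to $s$, and apply Lemma \ref{slab} with $v=v_i$ and $x=v_i'Y_{\tau_i}$. If no date has been kept yet, use any fixed $v$ and $x$.

On $\mathcal E$, every successful block contains a kept date. Indeed, (i) is impossible, so a complete date of the block satisfies (ii). By (\ref{thin}), this date is kept unless an earlier date of the block was. The binomial comparison and (\ref{L0}) now give, with probability tending to one,
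$$N_{L_0}\geq c\,nq^{m}/m\geq n^{1/2+\kappa}/\omega_n.$$
In that case $L_0\in\mathcal L$ and $e_{L_0}\leq\omega_n^4n^{-\kappa}$.

\emph{Step 4: the selected order.} By (\ref{each}), $\widehat\Delta_L\leq2e_L+2\omega_n^3\beta^L$ for $L\in\mathcal L$. By the definition of the index, $|\hat b^{(L)}-\hat b^{(L')}|_1\leq\widehat\Delta_L+\widehat\Delta_{L'}$ for all $L,L'\in\mathcal L$. Hence
$$|\hat b^{(\hat L)}-b|_1\leq2\widehat\Delta_{L_0}+|\hat b^{(L_0)}-b|_1\leq5\big(e_{L_0}+\omega_n^3\beta^{L_0}\big)\leq C\omega_n^4n^{-\kappa},$$
and (\ref{lip}) ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-low}]
Decreasing $\delta$ if necessary, we assume that $\delta<1/2-\kappa$. In this proof,
$$\epsilon=\epsilon_n,\qquad L=L_0,\qquad\bar d=n^{-\kappa-2\delta/3},\qquad\lambda=n^{\kappa-1/2+\delta/3},\qquad\sigma_j=\frac1{1-\beta_j}.$$
Let $(u_t)$ be iid $\N(0,1)$, and $\eta_t=\sigma_ju_t$ under $\mathbb P_j$. The model in (a) can be written
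\begin{equation}\label{state}
M_t=M_{t-1}+u_t,\qquad X_t=M_{t-1}+\sigma_ju_t,\qquad M_0=-(\sigma_j-1)u_0.
\end{equation}
In particular $M_t=\beta_jM_{t-1}+(1-\beta_j)X_t$. We realize $u_t$ as $u_t'+u_t''$, with independent $u_t'\sim\N(0,1-\beta^2)$ and $u_t''\sim\N(0,\beta^2)$. The $\sigma$-field $\F_t$ is generated by these variables, and by the independent randomizations used below, up to the date $t$. Thus (a) holds.

\emph{Step 1: an enlarged sample under $\mathbb P_0$.} Define $\mathbb P_0$ by (a) and (b). Let $l_0=0$ and $l_t=a_t\min(l_{t-1}+1,L)$, the length of the current run of trades capped at $L$. Put
$$s_0=\beta,\qquad s_{l+1}^2=\frac{\beta^2s_l^2\sigma_0^2}{s_l^2+\sigma_0^2}\quad(l+1<L),\qquad s_L=0.$$
We have $s_l\leq\beta^{l+1}$, so $\prod_l(1+s_l^2/\sigma_0^2)\leq C$. It follows that
\begin{equation}\label{sl}
s_l\geq c\beta^l\geq cn^{-\kappa}\qquad\mbox{for }l<L.
\end{equation}
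We give the econometrician additional signals $\mu_t$. With $O_0=\mu_0$ and $O_t=(a_t,a_tX_t,\mu_t)$, they are built so that
\begin{equation}\label{filter}
M_t\mid O_0,\dots,O_t\ \sim\ \N(\mu_t,s_{l_t}^2)\qquad\mbox{under }\mathbb P_0.
\end{equation}
If $M\sim\N(\mu,\varsigma^2)$ with $\varsigma>\beta$, there is a Gaussian kernel that draws $\mu^*$ given $M$, such that $\mu^*\sim\N(\mu,\varsigma^2-\beta^2)$ and $M-\mu^*\sim\N(0,\beta^2)$ are independent. We call this \emph{splitting} $M$. Since $\sigma_0-1>\beta$, we can obtain $\mu_0$ by splitting $M_0$. At a date $t\geq1$, write $\mu=\mu_{t-1}$ and $s=s_{l_{t-1}}$. The signal rule is as follows.
\begin{itemize}
\item If $a_t=0$, then $\mu_t$ is obtained by splitting $M_t$, with $\varsigma^2=1+s^2$.
\item If $a_t=1$ and $l_t<L$, then $\mu_t=\mu+\{1-\beta+\beta s^2/(s^2+\sigma_0^2)\}(X_t-\mu)$.
\item If $l_t=L$, then $\mu_t=M_t$.
\end{itemize}
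The second case is the Kalman update, and (\ref{filter}) follows by induction. Let $Q_0$ be the law of $(O_0,\dots,O_n)$.

\emph{Step 2: the trading rule under $\mathbb P_1$.} We define the trades, the signals, and a discrepancy $d_t$ which is a function of $O_0,\dots,O_t$. The aim is to keep (\ref{filter}) true with $\mu_t+d_t$ in place of $\mu_t$. Let $d_0=0$, and draw $\mu_0$ from $M_0$ with the same kernel as in Step 1. We say that a \emph{breakdown} occurs at the first date where $|d_t|>\bar d$. After it, trades are drawn independently with probability $q$, and the signals play no role. Until then, write $d=d_{t-1}$, so that $|d|\leq\bar d$. The date $t$ is called \emph{ordinary} if $l_{t-1}<L$, and \emph{exposed} if $l_{t-1}=L$.

\emph{Ordinary dates.} Let $U=M_t-\mu-d$ and $W=X_t-\mu$. With $\varphi$ the standard normal density, define for $j=0,1$,
$$f_j(U,W)=\frac{\varphi(z_j)\,\varphi\{(U-z_j)/s\}}{s(\sigma_j-1)},\qquad z_0=\frac{W-U}{\sigma_0-1},\qquad z_1=\frac{W-U-d}{\sigma_1-1}.$$
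By (\ref{state}), $f_1$ is the density of $(U,W)$ in model 1 if $M_{t-1}\sim\N(\mu+d,s^2)$. Likewise, $f_0$ is the density of $(M_t-\mu,X_t-\mu)$ in model 0 if $M_{t-1}\sim\N(\mu,s^2)$. The key fact is that $f_0$ and $f_1$ have the same first marginal, namely $\N(0,1+s^2)$.

Let $\mathcal K=\{|z_1|\leq\ell,\ |U-z_1|\leq\ell s\}$. We trade with probability $\pi_t=qf_0/f_1$ on $\mathcal K$, and $\pi_t=q$ elsewhere. The signal is produced by the rule of Step 1 with $M_t-d$ in place of $M_t$, and $\lambda d$ is added to it if $a_t=0$. We set
\begin{equation}\label{d-ord}
d_t=d\quad\mbox{if }a_t=1,\qquad d_t=(1-\lambda)d\quad\mbox{if }a_t=0.
\end{equation}
If $|z_0|\leq\ell$ or $|z_1|\leq\ell$, then $|z_1-z_0|\leq C(|d|+\epsilon\ell)\leq C\bar d$. By (\ref{sl}), $\bar d/s\leq Cn^{-2\delta/3}$. Consequently $|\log(f_0/f_1)|\leq C\ell\bar d/s$ on $\mathcal K$, and $\mathcal K$ contains $\{|z_0|\leq\ell/2,\ |U-z_0|\leq\ell s/2\}$. These two facts give
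\begin{equation}\label{clip}
|\pi_t-q|\leq n^{-\delta/2},\qquad\int|\pi_tf_1-qf_0|\leq\int_{\mathcal K^c}(f_0+f_1)\leq Ce^{-c\ell^2}.
\end{equation}

\emph{Exposed dates.} Let $h_d$ be the density of $\N(-d/\sigma_1,\sigma_0^2/\sigma_1^2-\beta^2)$ with respect to $\N(0,1-\beta^2)$. We trade with probability $\pi_t=qh_d(u_t')$ if $|u_t'|\leq\ell$, and $\pi_t=q$ otherwise. Since $\sigma_0/\sigma_1=1+O(\epsilon)$,
\begin{equation}\label{clip2}
|\pi_t-q|\leq C\ell^2(|d|+\epsilon)\leq n^{-\delta/2},\qquad E|\pi_t-qh_d(u_t')|\leq Ce^{-c\ell^2}.
\end{equation}
Together with (\ref{clip}), this proves (c). Let $\nu_d$ be the law of $u_t'$ given that there is no trade, and let $T_d$ be the increasing bijection that maps $\N(0,1-\beta^2)$ to $\nu_d$. We set
\begin{align}
\mu_t&=\beta\mu+(1-\beta)X_t,& d_t&=\beta_1d+\epsilon(X_t-\mu)&&\mbox{if }a_t=1,\label{d-tr}\\
\mu_t&=\mu+T_d^{-1}(u_t'),& d_t&=d+T_d(\mu_t-\mu)-(\mu_t-\mu)&&\mbox{if }a_t=0.\label{d-no}
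\end{align}
We shall need the bound
\begin{equation}\label{transport}
\sup_x|T_d(x)-x|\leq C\ell^2(|d|+\epsilon).
\end{equation}
To prove it, let $F$ be the distribution function of $\N(0,1-\beta^2)$. By (\ref{clip2}), the density of $\nu_d$ with respect to this law lies in $[1-\alpha,1+\alpha]$, where $\alpha=C\ell^2(|d|+\epsilon)\leq1/4$. For $x\leq0$ this gives $F(T_d(x))\leq2/3$ and $|\log F(T_d(x))-\log F(x)|\leq2\alpha$. The derivative of $\log F$ is bounded away from zero on $\{F\leq2/3\}$, so $|T_d(x)-x|\leq C\alpha$. For $x>0$, the same argument applies to $1-F$.

\emph{Step 3: the law of the enlarged sample under $\mathbb P_1$.} Up to the breakdown, (\ref{d-ord}), (\ref{d-tr}) and (\ref{d-no}) define $d_t$ as a function of any sequence $O_0,\dots,O_t$. Let $Q_1$ have the same initial law and transitions as $Q_0$, with one exception. At an ordinary date without a trade, if no breakdown has occurred, the mean of $\mu_t$ is shifted by $\lambda d_{t-1}$. At such a date $\mu_t$ is conditionally Gaussian, with variance at least $1-\beta^2$. By the chain rule, the Kullback-Leibler divergence satisfies
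\begin{equation}\label{kl}
KL(Q_0,Q_1)\leq\frac{n\lambda^2\bar d^2}{2(1-\beta^2)}\leq Cn^{-2\delta/3}.
\end{equation}

Fix a history $O_0,\dots,O_{t-1}$ without breakdown, and suppose that $M_{t-1}\sim\N(\mu+d,s^2)$. We claim that the law of $(O_t,M_t)$ produced in Step 2 is within $Ce^{-c\ell^2}$, in total variation, of the following one: $O_t$ follows the transition of $Q_1$, and
\begin{equation}\label{filter1}
M_t\mid O_0,\dots,O_t\ \sim\ \N(\mu_t+d_t,s_{l_t}^2).
\end{equation}

Consider an ordinary date, and neglect the error in (\ref{clip}). On $\{a_t=1\}$, the pair $(U,W)$ has sub-density $qf_0$. On $\{a_t=0\}$, the sub-density of $U$ is the first marginal of $f_1-qf_0$, which is $1-q$ times the $\N(0,1+s^2)$ density. Hence $(a_t,a_tX_t,M_t-d)$ has the law that $(a_t,a_tX_t,M_t)$ has under $\mathbb P_0$ after the same history. The claim follows from Step 1, because moving $\lambda d$ from $d_t$ to $\mu_t$ does not change their sum.

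At an exposed date we have $M_{t-1}=\mu+d$. Neglecting the error in (\ref{clip2}), a trade has probability $q$, and given a trade $u_t\sim\N(-d/\sigma_1,\sigma_0^2/\sigma_1^2)$. Then $X_t=\mu+d+\sigma_1u_t\sim\N(\mu,\sigma_0^2)$, so $(X_t,\mu_t)$ has the same law as under $Q_0$. Also $M_t=\beta_1(\mu+d)+(1-\beta_1)X_t=\mu_t+d_t$. Given that there is no trade, $\mu_t\sim\N(\mu,1-\beta^2)$ as under $Q_0$, and $M_t=\mu_t+d_t+u_t''$, where $u_t''\sim\N(0,s_0^2)$ is independent of $O_t$. The claim is proved.

The claim is an approximate form of the intertwining relation of Rogers and Pitman (1981), and it can be iterated. Compare the law of $(O_0,\dots,O_t,M_t)$ under $\mathbb P_1$ with the law defined by $Q_1$ and (\ref{filter1}), both being sent to a cemetery state at the breakdown. Their distance is $O(\epsilon)$ at $t=0$, since only the variance of $M_0$ differs. The rule of Step 2 uses the latent past only through $M_{t-1}$, so it acts on $(O_0,\dots,O_{t-1},M_{t-1})$ as a Markov kernel. Kernels do not increase the total variation distance. By the claim, the distance at $t=n$ is therefore at most
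\begin{equation}\label{tv}
C\epsilon+Cne^{-c\ell^2}=o(1).
\end{equation}

\emph{Step 4: a breakdown is unlikely.} We work under $Q_0$. With probability tending to one, $|X_t-\mu_{t-1}|=\sigma_0|u_t|\leq\ell$ at all the exposed dates. Call a maximal sequence of consecutive exposed dates an \emph{episode}. It consists of trades, followed by at most one date without a trade. At the trades, (\ref{d-tr}) gives $|d_t|\leq\beta|d_{t-1}|+\epsilon\ell$. At the date without a trade, (\ref{d-no}) and (\ref{transport}) apply. Hence, along any part of an episode entered with $|d|=x$, and up to and including a possible breakdown,
\begin{equation}\label{episode}
|d_t|\leq\ell^4(x+\epsilon).
\end{equation}
By (\ref{d-ord}), $|d_t|$ does not increase at ordinary dates, and it is multiplied by $1-\lambda$ at those without a trade.

Cut the sample into windows of length $n_0=\lceil\ell^2/\lambda\rceil$, the last one being possibly shorter, and let $J=\lceil6/\delta\rceil$. Each episode is immediately preceded by $L$ trades, and these sets of $L$ dates are disjoint for distinct episodes. So the probability that at least $J$ episodes begin in a given window is at most
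$$(n_0q^L)^J\leq(C\ell^2n^{-\delta/3})^J=o(1/n).$$
Thus, with probability tending to one, each window meets at most $J$ episodes. By Hoeffding's inequality, we may also assume that each full window contains at least $(1-q)n_0/2$ ordinary dates without a trade.

Consider a window entered with $|d|=x$. By (\ref{episode}), $|d_t|\leq\ell^{4J}(x+J\epsilon)$ within it. At the end of a full window,
$$|d_t|\leq\ell^{4J}\big(e^{-(1-q)\ell^2/2}x+J\epsilon\big)\leq x/2+J\ell^{4J}\epsilon.$$
Since $d_0=0$, induction shows that each window is entered with $x\leq2J\ell^{4J}\epsilon$. Hence $|d_t|\leq3J\ell^{8J}\epsilon<\bar d$ up to and including a possible breakdown, which means that none occurs.

So the probability of a breakdown tends to zero under $Q_0$. By (\ref{kl}) and Pinsker's inequality, the same holds under $Q_1$. By (\ref{tv}), the law of $(O_0,\dots,O_n)$ under $\mathbb P_1$ is then within $o(1)$ of $Q_1$, and hence of $Q_0$. The returns $r_1,\dots,r_n$ are functions of the enlarged sample, and (d) follows.
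\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first statement follows from Proposition \ref{p-up}, since $\omega_n^5=n^{o(1)}$. For the second, choose $q'\in(q,1)$ such that $\kappa(q',\beta)<\kappa+\delta/4$. Apply Proposition \ref{p-low} with $q'$ in place of $q$, $\delta/4$ in place of $\delta$, and $\epsilon_n=n^{-\kappa-\delta/2}$. By (b) and (c), both laws satisfy (\ref{pos}) for large $n$. Under $\mathbb P_j$ we have $\phi(z)=(1-\beta_jz)^{-1}$ with $0<\beta_j\leq\beta$, and the innovations are Gaussian with variance in $[1,(1-\beta)^{-2}]$. So both laws belong to $\mathcal G_n$ if $K$ is large enough.

The two values $\rho(1)=-\beta_j/(1+\beta_j^2)$ differ by at least $c\epsilon_n>2n^{-\kappa-\delta}$. No value of $\tilde\rho$ is within $n^{-\kappa-\delta}$ of both. By (d), the two error probabilities of any estimator sum to at least $1-o(1)$.
\end{proof}

\end{document}
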